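# Sharp Asymptotic Limits of Column Generation Boosting under Random Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate boosting via column generation can be on noisy labels, whatever master problem, pricing rule and combining rule it uses. Suppose that a convex combination from a class of $2N$ binary weak hypotheses has margin $\gamma$, and that $\ell$ training labels are flipped independently at rate $\eta$. The booster knows $\gamma$ and $\eta$, and sees the inputs only through the columns it generates. Put

$$\varepsilon_*=\frac{1}{(1-2\eta)\gamma}\sqrt{\frac{\eta(1-\eta)\ln N}{2\ell}}.$$

For fixed $\eta\in(0,1/2)$, with $\gamma\to0$, $\varepsilon_*\to0$ and $\ln\ell=o(\ln N)$, we prove that the best worst-case error attainable with polynomially many columns in $\ell$ is $(1+o(1))\varepsilon_*$. If also $\gamma=o(\varepsilon_*)$, then even $N^\tau$ columns, for any fixed $\tau<1$, do not improve the leading constant. In contrast, access to all columns gives error $O(\varepsilon_*^2\ln(1/\varepsilon_*))$. The lower bounds hold for an exact base learner and use no complexity assumption. We also show that the linear program with minimum misclassification costs, originally introduced to stabilize LPBoost, comes asymptotically within a factor $2/(1-\eta)$ of the optimum when suitably tuned.

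**Keywords:** Boosting, Column Generation, Linear Programming, Label Noise, Lower Bounds

## 1. Introduction

Demiriz, Bennett and Shawe-Taylor (2002) showed that boosting can be carried out by column generation. In their algorithm, LPBoost, a master linear program (LP) assigns costs to the examples, and a base learner returns the best weak hypothesis for those costs. They tested the method on noisy labels and suggested other pricing rules and LP solvers. They left open which formulation, and which way of optimizing it, is best. Later work has examined the number of iterations (Warmuth et al., 2007). We examine how much any such change can improve the accuracy under random classification noise (Angluin & Laird, 1988).

This noise defeats boosters that minimize a nonnegative convex potential (Long & Servedio, 2010). For halfspaces with Euclidean margin $\gamma$, it can be overcome by a modified perceptron or a leaky hinge loss (Bylander, 1994; Diakonikolas et al., 2019). Efficient algorithms reach error $\varepsilon$ from $\tilde O(1/(\gamma^2\varepsilon^2))$ examples (Diakonikolas et al., 2023; Chandrasekaran et al., 2025), while exhaustive search needs only $\tilde O(1/(\gamma^2\varepsilon))$.

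The closest lower bound to ours is that of Diakonikolas et al. (2023), who show that efficient statistical query algorithms need roughly $1/(\gamma^{1/2}\varepsilon^2)$ examples in that setting. Lower bounds for black-box boosting under noise (Kalai & Servedio, 2005; Diakonikolas et al., 2021) rely on an adversarial weak learner. Our model differs from both, since the booster may optimize any criterion exactly over the base class. In this model we obtain matching dependence on $\gamma$, $\varepsilon$, $\eta$ and $N$, including the leading constant. In the limit described in the abstract, with polynomially many columns, the necessary and sufficient sample size is

$$\ell=(1+o(1))\,\frac{\eta(1-\eta)\ln N}{2(1-2\eta)^2\gamma^2\varepsilon^2}.$$

Section 2 defines the model. In Section 3 we study LP (21) of Demiriz et al., which bounds the costs from below as well as from above. They added the lower bound to help convergence, and we show that it can also cancel label noise. In Section 4 a smoothed version, followed by one correction stage, attains $\varepsilon_*$. Section 5 proves the matching lower bound. Section 6 shows that, when $\gamma=o(\varepsilon_*)$, the same constant persists up to $N^\tau$ columns.

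Our upper bounds split the costs into a noise part and a disagreement part, as Diakonikolas et al. (2023) split the gradient of the leaky hinge loss; see also the loss correction of Natarajan et al. (2013). Hiding useful hypotheses among random ones is an established technique for boosting lower bounds (Freund, 1995; Lyu et al., 2024). Okoroafor (2026) uses it against an exact oracle in multicalibration. Section 6 uses the truncated second moment method, as in Butucea and Ingster (2013).

## 2. Column Generation with Noisy Labels

Let $H$ be a class of at most $2N$ functions $X\to\{-1,1\}$, closed under complementation, and let $\mathrm{co}(H)$ be its convex hull.

**Definition 2.1.** *A $\gamma$-margin problem consists of a distribution $\mathcal D$ on $X$ and a target $t:X\to\{-1,1\}$ such that some $f^*\in\mathrm{co}(H)$ satisfies $tf^*\ge\gamma$ almost surely. The inputs $x_1,\dots,x_\ell$ are drawn independently from $\mathcal D$. The label $y_i$ is $t(x_i)$, flipped independently with probability $\eta\in(0,1/2)$. The error of a classifier $g$ is $\mathrm{err}(g)=\Pr_{x\sim\mathcal D}\{g(x)\ne t(x)\}$.*

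**Definition 2.2.** *A column generation method with budget $T$ is given $H,\gamma,\eta$ and the labels. In each of at most $T$ iterations it chooses a pricing function $\pi:H\times\{-1,1\}^\ell\to\mathbb R$. The base learner returns a hypothesis $h$ maximizing*

$$\pi\big(h,(h(x_1),\dots,h(x_\ell))\big),$$

*together with its column $(h(x_i))_i$. Ties are broken by a fixed order on $H$. The output classifier is any function of the values of the returned hypotheses. All choices may be adaptive and randomized, and computation is unrestricted.*

LPBoost and AdaBoost use the pricing function $\sum_iu_iy_ih(x_i)$ with costs $u_i\ge0$, and our algorithms need nothing more. The definition also covers nonconvex master problems, validation on part of the sample, and pricing by actual improvement in the objective.

Throughout we write

$$\theta=1-2\eta,\qquad \sigma^2=4\eta(1-\eta),\qquad \varepsilon_*=\frac{\sigma}{4\theta\gamma}\sqrt{\frac{2\ln N}{\ell}}.$$

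**Definition 2.3.** *The limiting regime is any sequence of parameters with $\eta$ fixed, $N\to\infty$, $\gamma\to0$, $\varepsilon_*\to0$ and $\ln\ell=o(\ln N)$.*

An example is $\gamma=1/\ln N$ and $\ell=\lceil\ln^4N\rceil$. In the limiting regime $\gamma^{-2}\le\ell=N^{o(1)}$ eventually. Constants in asymptotic notation may depend on $\eta$ and on other parameters declared fixed.

### 2.1. Correlation with the Noise

We identify a function with its vector of training values, multiply vectors coordinatewise, and put $\langle a,b\rangle=\frac1\ell\sum_ia_ib_i$. Let $e_i=y_i-\theta t(x_i)$. Given the inputs, the $e_i$ are independent, with mean $0$, variance $\sigma^2$ and $|e_i|\le2$. For $\delta\in(0,1)$ define

$$\psi(z)=\sigma\sqrt{2z/\ell}+2z/\ell,\qquad \lambda_0=\psi(\ln(1/\delta)),\qquad \lambda=\psi(\ln(2N/\delta))+2\lambda_0 .$$

By Bernstein's inequality, a fixed function $g$ with $|g|\le1$ has $\langle e,g\rangle>\psi(z)$ with probability at most $\exp(-z)$. Applying this to each $h\in H$, to $-f^*$ and to $\pm t$ gives the following lemma.

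**Lemma 2.1.** *With probability at least $1-4\delta$,*

$$|\langle e,t\rangle|\le\lambda_0\quad\text{and}\quad \langle e,f-f^*\rangle\le\lambda-\lambda_0\ \text{ for all }f\in\mathrm{co}(H).\tag{1}$$

In the limiting regime with $\delta=1/\ell$ we have

$$\lambda_0=o(\lambda),\qquad \frac{\lambda}{4\theta\gamma}=(1+o(1))\varepsilon_*.\tag{2}$$

### 2.2. Generalization of Margins

We need a multiplicative form of the margin bound of Schapire et al. (1998), proved by their sampling argument.

**Lemma 2.2.** *Fix $\rho\in\mathbb R$, $\Delta>0$, $\alpha\in(0,1/2]$ and $\zeta\in(0,1)$. Let $\hat{\mathcal D}$ be the empirical distribution of $n$ independent draws from $\mathcal D$. With probability at least $1-\delta$, every $f\in\mathrm{co}(H)$ satisfies*

$$\mathcal D\{tf\le\rho\}\le(1+2\alpha)\hat{\mathcal D}\{tf\le\rho+\Delta\}+\mathcal R(n,\Delta),$$

*where*

$$\mathcal R(n,\Delta)=3\zeta+\frac{r\ln(2N)+\ln(1/\delta)}{\alpha n},\qquad r=\lceil8\Delta^{-2}\ln(1/\zeta)\rceil.$$

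*Proof.* For an average $g$ of $r$ hypotheses, let $p_g$ and $\hat p_g$ be the true and empirical probabilities of $\{tg\le\rho+\Delta/2\}$. Put $z=r\ln(2N)+\ln(1/\delta)$. By the Chernoff and union bounds, with probability at least $1-\delta$ all such $g$ satisfy

$$\hat p_g\ge p_g-\sqrt{2p_gz/n}\ge(1-\alpha)p_g-z/(2\alpha n).$$

Now draw the $r$ hypotheses independently according to the weights of $f$. Hoeffding's inequality at each point gives $\mathcal D\{tf\le\rho\}\le\mathbb Ep_g+\zeta$ and $\mathbb E\hat p_g\le\hat{\mathcal D}\{tf\le\rho+\Delta\}+\zeta$. Combine these using $1/(1-\alpha)\le1+2\alpha\le2$. ∎

In the limiting regime we always take $\delta=1/\ell$ and $\zeta=\varepsilon_*^2$. For fixed $\alpha$, $n\le\ell$ and $\Delta$ a fixed multiple of $\gamma$, this gives

$$\mathcal R(n,\Delta)=O\big((\ell/n)\,\varepsilon_*^2\ln(1/\varepsilon_*)\big).\tag{3}$$

For comparison, we recall what is possible with all columns. By the same sampling, some vote of $r=\lceil4\gamma^{-2}\ln(1/\varepsilon_*)\rceil$ hypotheses has error at most $\varepsilon_*^2$. For any classifier $g$, the variable $\mathbf 1[g\ne y]-\mathbf 1[t\ne y]$ has mean $\theta\,\mathrm{err}(g)$ and second moment $\mathrm{err}(g)$. Apply Bernstein's inequality to each of the at most $(2N)^r$ votes. In the limiting regime, the vote with least training error then has error $O(\varepsilon_*^2\ln(1/\varepsilon_*))$ with probability $1-o(1)$. This is the standard fast rate (Massart & Nédélec, 2006).

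## 3. Boosting LP with Minimum Costs

### 3.1. LP Formulation

The stabilized dual LP of Demiriz et al. is

$$\begin{array}{ll}\min_{u,\beta}&\beta\\ \text{s.t.}&\sum_iu_iy_ih(x_i)\le\beta,\quad h\in H,\\ &\sum_iu_i=1,\quad D'\le u_i\le D.\end{array}\tag{4}$$

They used $D'/D=1/25$. We instead set this ratio to the odds of a flipped label. For a parameter $0<s\le1-\eta$, let

$$Z=2\eta(1-\eta)+\theta s,\qquad D'=\frac{\eta}{Z\ell},\qquad D=\frac{1-\eta}{Z\ell}.\tag{5}$$

The rescaled costs $w=Z\ell u$ range over

$$W=\{w\in[\eta,1-\eta]^\ell:\langle w,1\rangle=Z\},$$

which is nonempty because $\eta\le Z\le1-\eta$. By duality, the primal of (4) maximizes

$$J(f)=\min_{w\in W}\langle w,yf\rangle$$

over $\mathrm{co}(H)$, up to the factor $1/Z$.

We only need a solution within $\lambda_0/2$ of $\max J$. LPBoost's duality gap certifies such a solution. One can also be found with $T=\lceil4/\lambda_0^2\rceil$ columns by the usual no-regret method (Freund & Schapire, 1996). To see this, run projected gradient descent on $W$ against best responses $h_1,\dots,h_T$. In the norm of $\langle\cdot,\cdot\rangle$, the set $W$ has diameter at most $1$ and the gradients $yh_j$ have norm $1$. The regret is therefore at most $\sqrt T$ with step size $1/\sqrt T$ (Zinkevich, 2003). Each best response scores at least $\max J$, so $J(\frac1T\sum_jh_j)\ge\max J-1/\sqrt T$.

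### 3.2. Properties of the Formulation

Let $w_i^\circ=\eta$ on unflipped examples and $w^\circ_i=1-\eta$ on flipped ones. Checking the two cases gives

$$w_i^\circ y_i=e_i/2.\tag{6}$$

Under these costs every hypothesis scores only its correlation with the noise. The remaining cost, about $\theta s$ on average, can be placed on the unflipped examples with the smallest margins. This is the basis of the next theorem.

**Theorem 3.1.** *Let $\alpha\in(0,1/2]$ and $\delta,\zeta\in(0,1)$, and suppose that*

$$s:=\frac{(1+\alpha)\lambda}{2\theta\gamma}+\frac{\lambda_0}2\le1-\eta.$$

*On any $\gamma$-margin problem, with probability at least $1-5\delta$, every $f\in\mathrm{co}(H)$ with $J(f)\ge\max J-\lambda_0/2$ satisfies*

$$\mathrm{err}(\mathrm{sgn}f)\le(1+2\alpha)\frac{s+\lambda_0/2}{1-\eta}+\mathcal R(\ell/3,\alpha\gamma/2).$$

*In the limiting regime, for fixed $\alpha$, the right side is $(1+\alpha)(1+2\alpha)(2+o(1))\varepsilon_*/(1-\eta)$.*

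*Proof.* Assume (1). Let $I$ be the set of unflipped examples, and put $\omega=\langle e,t\rangle/2$ and $s'=s+\omega$. Direct calculation gives

$$|I|/\ell=1-\eta+\omega,\qquad Z-\langle w^\circ,1\rangle=\theta s'.$$

Hence $(1+\alpha)\lambda/(2\theta\gamma)\le s'\le|I|/\ell$.

Take any $w\in W$. On $I$ we have $w_i\ge w_i^\circ$ and $y_if^*(x_i)\ge\gamma$. Off $I$ both inequalities are reversed. So $\langle w-w^\circ,yf^*\rangle\ge\gamma\theta s'$, and (6) gives

$$J(f^*)\ge\tfrac12\langle e,f^*\rangle+\theta s'\gamma.$$

Next let $v\in[0,1]^\ell$ be supported on $I$ with $\langle v,1\rangle=s'$. Then $w^\circ+\theta v\in W$, so

$$J(f)\le\tfrac12\langle e,f\rangle+\theta\langle v,tf\rangle.$$

Since $J(f)\ge J(f^*)-\lambda_0/2$, these two inequalities and (1) yield

$$\frac{\langle v,tf\rangle}{s'}\ge\gamma-\frac{\lambda}{2\theta s'}\ge\frac{\alpha\gamma}{1+\alpha}>\frac{\alpha\gamma}2.$$

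Thus fewer than $s'\ell$ examples of $I$ have $tf\le\alpha\gamma/2$, since otherwise $v$ could be supported on them. Their proportion in $I$ is at most

$$\frac{s+\omega}{1-\eta+\omega}\le\frac{s+\lambda_0/2}{1-\eta},$$

because the left side is nondecreasing in $\omega$ and $\omega\le\lambda_0/2$.

Finally, $2\lambda_0\le s\le1-\eta$ implies $|I|\ge\ell/3$. Given $I$, the inputs indexed by $I$ are independent draws from $\mathcal D$. Lemma 2.2 with $\rho=0$ proves the bound, and (2) and (3) give its limit. ∎

## 4. An Algorithm with the Optimal Constant

To remove the factor $2/(1-\eta)$ we treat confident and unconfident predictions separately. We first smooth the costs, so that the cost of an example is determined by its margin. We then refit on the band where the ensemble is unconfident, a device also used by Diakonikolas et al. (2019).

Fix $\alpha\in(0,1/4]$ and put

$$\rho_1=(1-2\alpha)\gamma,\quad\rho_2=(1-\alpha)\gamma,\quad\Delta=\alpha^2\gamma/3,\quad\rho=\rho_2-2\Delta.$$

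Let $w(z)$ equal $1-\eta$ for $z\le\rho_1$, equal $\eta$ for $z\ge\rho_2$, and be linear in between. The first stage is a Frank–Wolfe iteration on a smoothed margin objective, as in Shalev-Shwartz and Singer (2010).

**Algorithm 4.1 (Two-stage boosting with minimum costs).**

> Set aside $\lceil\alpha\ell\rceil$ examples.
> Define $\langle\cdot,\cdot\rangle$, $\lambda$ and $\lambda_0$ on the remaining examples, with $\delta=1/\ell$.
> $f\leftarrow0$
> REPEAT
> &emsp; $w_i\leftarrow w(y_if(x_i))$
> &emsp; $h\leftarrow\arg\max_{h\in H}\langle wy,h\rangle$
> &emsp; If $\langle wy,h-f\rangle\le\lambda_0/2$, break
> &emsp; $f\leftarrow f+(\alpha\gamma\lambda_0/8)(h-f)$
> END
> $B\leftarrow\{x:|f(x)|<\rho\}$
> Obtain $f'$ as in Section 3 from the set-aside examples in $B$.
> (If there are too few for Theorem 3.1 to apply, take $f'=f$.)
> Return $\mathrm{sgn}f$ outside $B$ and $\mathrm{sgn}f'$ on $B$.

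**Theorem 4.1.** *Fix $\alpha\in(0,1/4]$. In the limiting regime, Algorithm 4.1 eventually uses at most $\ell^2$ columns. Uniformly over $\gamma$-margin problems, with probability $1-o(1)$ its error is at most*

$$\left(\frac{1+2\alpha}{(1-\alpha)^{5/2}}+o(1)\right)\varepsilon_*.$$

*Proof.* **Number of columns.** Let $\Phi(f)$ be the average of $\int_0^{y_if(x_i)}w(z)\,dz$ over the first-stage examples. Then $\Phi(0)=0$ and $\Phi\le1$. Since $w$ is $1/(\alpha\gamma)$-Lipschitz, a step of size $a=\alpha\gamma\lambda_0/8$ increases $\Phi$ by at least

$$a\lambda_0/2-2a^2/(\alpha\gamma)=\alpha\gamma\lambda_0^2/32.$$

The loop therefore uses $O(\ell/\gamma)=O(\ell^{3/2})$ columns. The second stage uses $O(\ell)$ by the no-regret method of Section 3.1.

**First stage.** Assume (1) for the first-stage sample. At termination put $m_i=t(x_i)f(x_i)$ and $d_i=|w_i-w_i^\circ|/\theta$. By (6),

$$w_iy_i=e_i/2+\theta d_it(x_i).$$

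The stopping rule gives $\langle wy,f^*-f\rangle\le\lambda_0/2$. Together with (1) and $tf^*\ge\gamma$, this yields

$$\langle d,\gamma-m\rangle\le2\gamma\varepsilon_1,\qquad\varepsilon_1:=\frac\lambda{4\theta\gamma}=\frac{(1+o(1))\varepsilon_*}{\sqrt{1-\alpha}}.\tag{7}$$

Every term on the left is nonnegative. Indeed, $d_i>0$ requires $m_i<\rho_2$ for an unflipped example and $m_i<-\rho_1$ for a flipped one.

Suppose that $m_i\le-\rho+\Delta=-\rho_2+\alpha^2\gamma$. Then $d_i\ge1-\alpha$ whether or not the label was flipped, and $\gamma-m_i\ge2(1-\alpha)\gamma$. By (7), the proportion of such examples is at most $\varepsilon_1/(1-\alpha)^2$. Lemma 2.2 and (3) bound the error outside $B$:

$$\mathcal D\{tf\le-\rho\}\le\frac{1+2\alpha}{(1-\alpha)^2}\,\varepsilon_1+o(\varepsilon_*).\tag{8}$$

An unflipped example with $m_i\le\rho+\Delta$ has $d_i\ge\alpha/3$ and $\gamma-m_i\ge\alpha\gamma$. By (7), such examples form at most a fraction $6\varepsilon_1/\alpha^2$ of the sample. The unflipped examples are eventually at least a third of the sample. Applying Lemma 2.2 to them gives

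$$\mathcal D(B)\le\mathcal D\{tf\le\rho\}=O(\varepsilon_*).$$

**Second stage.** If $\mathcal D(B)\le\varepsilon_*^{3/2}$, the error on $B$ is negligible. Otherwise, with probability $1-o(1)$, the number $n$ of set-aside examples in $B$ is at least $\alpha\ell\,\mathcal D(B)/2$. Given $f$ and $n$, they are a sample from the problem conditioned on $B$, which still has margin $\gamma$. For this sample

$$s=O\big(\varepsilon_*/\sqrt{\mathcal D(B)}\big)=O(\varepsilon_*^{1/4}),$$

so Theorem 3.1 applies. Multiplying its bound by $\mathcal D(B)$ and using (3), the error contributed by $B$ is

$$O\big(\varepsilon_*\sqrt{\mathcal D(B)}+\varepsilon_*^2\ln(1/\varepsilon_*)\big)=o(\varepsilon_*).$$

Adding (8) completes the proof. ∎

## 5. Lower Bound for Column Generation

We now take $X=\{-1,1\}^N$ and the class $H_N=\{x\mapsto\pm x^{(j)}:1\le j\le N\}$ of decision stumps on binary attributes. We say that attribute $j$ is *generated* if either of its stumps is returned. In both of our constructions the negative class is rare, with probability $\varepsilon$. The attributes needed to recognize it are hidden among irrelevant ones that correlate with the noise by chance.

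We first measure the evidence carried by one relevant column.

**Lemma 5.1.** *Let $t=-1$ with probability $\varepsilon\le1/2$, and $t=1$ otherwise. Given $t$, let $y$ and $a$ be independent signs with means $\theta t$ and $\mu t$, where $0<\mu\le1/3$. Let $\phi(y,a)$ be the density of their joint law with respect to the product of their marginals, and let $\mathbb E_0$ denote expectation under that product. Then*

$$\mathbb E_0\phi^2=1+c^2,\qquad c=\frac{4\theta\mu\varepsilon(1-\varepsilon)}{\sqrt{\mathrm{Var}(y)\mathrm{Var}(a)}},\qquad c^2\le\frac{18\theta^2\mu^2\varepsilon^2}{\sigma^2}.$$

*In the limiting regime, if $\mu\sim\gamma$ and $\varepsilon=\kappa\varepsilon_*$ with $\kappa>0$ fixed, then for each fixed $p\in(1,2]$,*

$$\ell c^2=(2\kappa^2+o(1))\ln N,\qquad(\mathbb E_0\phi^p)^\ell=N^{p(p-1)\kappa^2+o(1)}.\tag{9}$$

*Proof.* The covariance of $y$ and $a$ is $\theta\mu\mathrm{Var}(t)$, so $c$ is their correlation. For two binary variables, $\phi=1+c\hat y\hat a$, where hats denote standardization. The first claims follow from $\mathrm{Var}(y)\ge\sigma^2$ and $\mathrm{Var}(a)\ge8/9$.

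In the limit, $c\sim4\theta\gamma\varepsilon/\sigma$ and $\phi\to1$ uniformly. Taylor expansion gives $\mathbb E_0\phi^p=1+(1+o(1))p(p-1)c^2/2$. ∎

The next observation lets us consider the hidden attributes one at a time.

**Lemma 5.2.** *Fix the sample and the method's random choices, and let $S$ be a set of attributes. If $j$ is the first member of $S$ to be generated, then $j$ is also generated when the base learner is denied the attributes in $S\setminus\{j\}$.*

*Proof.* Up to and including the step that generates $j$, the deleted stumps win no pricing problem. By induction the two runs agree through that step. ∎

**Theorem 5.1.** *For every column generation method with budget $T\ge1$ on $H_N$, the following hold.*

*(i) If $\gamma\le1/3$ and $T\le\gamma^2N^{3/4}/200$, there is a $\gamma$-margin problem on which its error is at least $\min\{\varepsilon_*/5,1/2\}$ with probability at least $9/10$.*

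*(ii) Fix $\tau\in(0,1)$ and $0<\kappa<\sqrt{1-\tau}$. In the limiting regime, if $T\le N^\tau$, there is a $\gamma$-margin problem on which its error is at least $\kappa\varepsilon_*$ with probability $1-o(1)$.*

*Proof.* Let $k$ be the largest odd integer at most $1/\gamma$, and let $\mu=1/k$. Choose distinct attributes $j_1,\dots,j_k$ uniformly at random, and call their set $S$. An input is drawn as follows.

1. Draw $t$ as in Lemma 5.1.
2. Draw the attributes in $S$ uniformly subject to $\sum_{j\in S}x^{(j)}=t$.
3. Draw all other attributes independently, with mean $\mu(1-2\varepsilon)$.

The average of the attributes in $S$ has margin $1/k\ge\gamma$. Every attribute has mean $\mu(1-2\varepsilon)$. For $j\in S$, the pair $(y,x^{(j)})$ has the law in Lemma 5.1.

If no member of $S$ is generated, the output at a new input is independent of $t$. Its error is then at least $\varepsilon$.

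Fix one of the $k$ positions, write $j$ for its attribute, and condition on $K=S\setminus\{j\}$. Consider the run with $K$ deleted. Let $P$ be the joint law of $j$, the labels and the columns outside $K$. Let $Q$ be the law with the same marginals under which all of these are independent. Then

$$\frac{dP}{dQ}=\prod_{i=1}^\ell\phi(y_i,x_i^{(j)}).$$

Under $Q$ the run is independent of $j$, so it generates $j$ with probability at most $T/(N-k+1)$. Hölder's inequality, Lemma 5.2 and a union bound over the positions give

$$\Pr\{\mathrm{err}<\varepsilon\}\le k\left[(\mathbb E_0\phi^p)^\ell\left(\frac T{N-k+1}\right)^{p-1}\right]^{1/p}.\tag{10}$$

This holds on average over $S$, and hence for some $S$.

For (i), take $p=2$ and $\varepsilon=\min\{\varepsilon_*/5,1/2\}$. Since $\mu\le5\gamma/3$, Lemma 5.1 gives $\ell c^2\le\frac14\ln N$. The condition on $T$ implies $k\le N/2$. Thus (10) is at most $\gamma^{-1}(2TN^{-3/4})^{1/2}\le1/10$.

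For (ii), take $\varepsilon=\kappa\varepsilon_*$ and $p\in(1,2]$ with $p\kappa^2<1-\tau$. By (9) and $k=N^{o(1)}$, the bound (10) is $N^{-\Omega(1)}$. ∎

Part (i) applies even when the target is a majority of three stumps. In the limiting regime, a budget polynomial in $\ell$ is eventually below $N^\tau$ for every $\tau>0$. Taking $\tau$ and $\alpha$ small in Theorems 5.1 and 4.1 gives the following.

**Corollary 5.1.** *In the limiting regime, let $\ell^2\le T\le N^{o(1)}$. For every fixed $\kappa>1$, some method with budget $T$ has error at most $\kappa\varepsilon_*$ with probability $1-o(1)$ on every $\gamma$-margin problem. For every fixed $\kappa<1$, every such method has error at least $\kappa\varepsilon_*$ with probability $1-o(1)$ on some $\gamma$-margin problem over $H_N$.*

## 6. Lower Bound for Larger Budgets

Theorem 5.1 leaves room for a gradual improvement, by a factor $\sqrt{1-\tau}$, as the budget grows. We now show that there is no such improvement when $\gamma=o(\varepsilon_*)$, or equivalently when $\ell=o(\gamma^{-4}\ln N)$.

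**Theorem 6.1.** *Fix $\tau,\kappa\in(0,1)$. In the limiting regime, suppose also that $\gamma=o(\varepsilon_*)$. For every column generation method with budget $T\le N^\tau$ on $H_N$, there is a $\gamma$-margin problem on which its error is at least $\kappa\varepsilon_*$ with probability $1-o(1)$.*

The target will use two kinds of attributes. *Signal* attributes correlate with it, but are too noisy to predict it even together. *Correcting* attributes cancel that noise, but do not correlate with the target. A large budget may collect the signal attributes along with many irrelevant ones. We show that this does not help to locate a single correcting attribute.

Put $\varepsilon=\kappa\varepsilon_*$. Since $\kappa<1$ is arbitrary, it suffices to prove error at least $(1-o(1))\varepsilon$.

### 6.1. The Construction

Let $\Gamma=(\varepsilon/\gamma)^{1/3}$, which tends to infinity, and set

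$$q=2\left\lceil\frac{\Gamma}{\varepsilon\gamma}\right\rceil,\qquad k=2\left\lceil\frac{\Gamma^2}{\varepsilon\gamma}\right\rceil.$$

Let $M$ be the least even integer at least $\gamma(k+q)$, and let $\mu=M/k$. Since $q/k\to0$ and $\gamma k\to\infty$, we have $\mu\sim\gamma$. With $\phi$ and $c$ as in Lemma 5.1,

$$c=\Theta(\varepsilon\gamma),\qquad k\mu^2\to0,\qquad qc\to\infty,\qquad q\le k=N^{o(1)}.\tag{11}$$

Draw $t$ as before. Given $t$, draw independent signs $a_1,\dots,a_k$ with mean $\mu t$, conditioned on the event

$$\mathcal A=\Big\{\big|tM-\textstyle\sum_ga_g\big|\le q\Big\}.$$

Then draw signs $b_1,\dots,b_q$ uniformly subject to $\sum_gb_g=tM-\sum_ga_g$. This is possible because $k$, $q$ and $M$ are even. The average of all $k+q$ signs is $tM/(k+q)$, so it has margin at least $\gamma$.

Let $\xi$ be the probability, before conditioning, that $\mathcal A$ fails. It is the same for both values of $t$. Hoeffding's inequality gives

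$$\xi\le2\exp\Big(-\frac{q^2}{2k}\Big)=2\exp\Big(-\frac{1+o(1)}{\varepsilon\gamma}\Big),$$

so $\xi$ is eventually smaller than every fixed power of $c$.

Form $k$ disjoint blocks of $n=\lfloor N/(2k)\rfloor$ attributes. Place $a_g$ at a uniformly random attribute $A_g$ of block $g$, independently for each $g$, and write $A=(A_1,\dots,A_k)$. Place $b_1,\dots,b_q$ at distinct uniformly random attributes outside the blocks, and call their set $S$. These positions are chosen once for the problem. All remaining attributes are independent signs, with mean $\mu(1-2\varepsilon)$ inside the blocks and mean $0$ outside.

By Pinsker's inequality, the laws of $a$ given $t=1$ and given $t=-1$ are at total variation distance $O(\sqrt{k\mu^2})+2\xi=o(1)$. Hence any classifier that ignores $S$ has error at least

$$\sum_a\min\{\varepsilon\Pr(a\mid t=-1),\ (1-\varepsilon)\Pr(a\mid t=1)\}\ge(1-o(1))\varepsilon.\tag{12}$$

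It remains to show that, with probability $1-o(1)$, no member of $S$ is generated.

### 6.2. Dependence within One Example

For $U\subseteq\{1,\dots,k\}$, let $P_U$ be the law of $(y,a_U,b)$, where $b=b_1$. Put $\bar t=\mathbb E[t\mid y]$. Define a reference law $R_U$ as follows: $y$ has its true law, and given $y$ the signs are independent, with mean $\mu\bar t$ for each $a_g$ and mean $0$ for $b$. For a signed measure $F$ on the same space, write $\|F\|^2=\sum F^2/R_U$.

**Lemma 6.1.** *Uniformly in $U$, we have $\|P_U\|^2\le1+(|U|+1)\,o(c^2)$.*

*Proof.* Let $\Pr^\circ$ and $\mathbb E^\circ$ refer to $(t,y,a)$ without conditioning on $\mathcal A$. Consider the signed measure

$$\Pr{}^\circ(t,y,a)\cdot\frac12\Big(1+\frac bq\sum_{g=1}^k(\mu t-a_g)\Big).\tag{13}$$

Let $F$ be its marginal on $(y,a_U,b)$, and let $F'$ be the marginal of its restriction to the complement of $\mathcal A$. Since $\mathbb E[b_1\mid t,a]=(tM-\sum_ga_g)/q$, we have $P_U=(F-F')/(1-\xi)$.

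We compute $\|F\|$ by Parseval's identity for each $y$. An orthonormal basis for $R_U(\cdot\mid y)$ consists of the functions $\chi_V$ and $b\chi_V$ for $V\subseteq U$, where

$$\chi_V=\prod_{g\in V}\frac{a_g-\mu\bar t}{\sqrt{1-\mu^2\bar t^2}}.$$

Put $z=\mu(t-\bar t)/\sqrt{1-\mu^2\bar t^2}$. Then $|z|\le3\mu$ and $\mathbb E[z\mid y]=0$. Also $\mathbb E[z^2\mid y]=O(\varepsilon\mu^2)$, because $\Pr(t=-1\mid y)\le\varepsilon/\eta$.

Write $v=|V|$. The coefficient of $\chi_V$ is $\mathbb E[z^v\mid y]$. It equals $1$ for $v=0$ and $0$ for $v=1$. For $v\ge2$ its absolute value is at most $O(\varepsilon)(3\mu)^v$.

The coefficient of $b\chi_V$ is $q^{-1}\sum_g\mathbb E^\circ[(\mu t-a_g)\chi_V\mid y]$. Conditioning on $t$ shows that only the terms with $g\in V$ are nonzero. So this coefficient is $0$ for $v=0$. Otherwise it equals

$$-\frac vq\cdot\frac{1-\mu^2}{\sqrt{1-\mu^2\bar t^2}}\ \mathbb E[z^{v-1}\mid y],$$

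whose absolute value is at most $(v/q)(3\mu)^{v-1}$.

With $m=|U|$, summing the squares and using $m\mu^2\le k\mu^2\to0$ gives

$$\begin{aligned}\|F\|^2&\le1+O(\varepsilon^2)\sum_{v\ge2}\binom mv(9\mu^2)^v+\frac1{q^2}\sum_{v\ge1}\binom mvv^2(9\mu^2)^{v-1}\\&=1+O(\varepsilon^2m^2\mu^4)+O(m/q^2)=1+m\,o(c^2),\end{aligned}$$

where the last step uses (11).

To bound $F'$, put $G=\Pr^\circ(y,a_U)/R_U(y,a_U)$. Given $y$, the function $G$ is a mixture over $t$ of the products $\prod_{g\in U}(1+\mu ta_g)/(1+\mu\bar ta_g)$. Each factor is $1+O(\mu)$ and has mean $1$ under $R_U(\cdot\mid y)$. By Jensen's inequality,

$$\mathbb E^\circ G^2=\mathbb E_{R_U}G^3\le(1+O(\mu^2))^m=O(1).$$

The bracket in (13) has absolute value at most $1+2k/q\le k$. The Cauchy–Schwarz inequality therefore gives

$$\|F'\|^2\le k^2\,\mathbb E^\circ[G\,\mathbf 1_{\mathcal A^c}]=O(k^2\sqrt\xi).$$

Since $k=O(c^{-2})$, both $\|F'\|$ and $\xi$ are $o(c^2)$. The triangle inequality completes the proof. ∎

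### 6.3. Proof of Theorem 6.1

Let $j$ be the position of one correcting sign, by symmetry $b_1$. Condition on $K=S\setminus\{j\}$, and consider the run with $K$ deleted. Let $E$ be the event that this run generates $j$.

Define a law $Q$ on $j$, the labels and the columns outside $K$, under which all of these are independent. The index $j$ and the labels keep their true laws, and each column has the law of an irrelevant attribute in its position. Then

$$Q(E)\le\frac{T}{N/2-q}\le N^{\tau-1+o(1)}.\tag{14}$$

Let $L_A$ be the density with respect to $Q$ of the true law, given the signal positions $A$. For an attribute $r$ in a block, put $\Lambda_r=\prod_i\phi(y_i,x_i^{(r)})$. Let $\mathcal G_A$ be the event that $\Lambda_{A_g}\le N^\kappa$ for every $g$.

**Truncation.** Fix $p\in(1,2]$ with $p\kappa<1$. The true law of $(y,a_g)$ is at most $(1-\xi)^{-1}$ times the law in Lemma 5.1. Markov's inequality for $\Lambda_{A_g}^{p-1}$, together with (9) and $\ell\xi=o(\ln N)$, gives

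$$\Pr(\mathcal G_A^c)\le kN^{-\kappa(p-1)}(1-\xi)^{-\ell}(\mathbb E_0\phi^p)^\ell=N^{-\Omega(1)}.\tag{15}$$

**Second moment.** Put $\tilde L=\mathbb E_A[L_A\mathbf 1_{\mathcal G_A}]$. Let $A'$ be an independent copy of $A$, and let $U=\{g:A_g=A'_g\}$. We use the bound

$$\mathbf 1_{\mathcal G_A}\mathbf 1_{\mathcal G_{A'}}\le\prod_{g\in U}\frac{N^\kappa}{\Lambda_{A_g}}.$$

The expectation of $L_AL_{A'}/\prod_{g\in U}\Lambda_{A_g}$ under $Q$ factors over the examples. Consider one example, and let $Q_U$ be the law of $(y,a_U,b)$ under $Q$. Outside $U$, the choices $A$ and $A'$ use disjoint attributes. Integrating those out turns each of the two densities into $P_U/Q_U$. Moreover, $Q_U\prod_{g\in U}\phi(y,a_g)=R_U$. Each example therefore contributes $\sum P_U^2/R_U=\|P_U\|^2$.

By Lemma 6.1 and (9),

$$\mathbb E_Q[L_AL_{A'}\mathbf 1_{\mathcal G_A}\mathbf 1_{\mathcal G_{A'}}]\le N^{\kappa|U|}\|P_U\|^{2\ell}\le N^{o(1)}N^{(\kappa+o(1))|U|}.$$

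The overlap $|U|$ is binomial with parameters $k$ and $1/n$. Since $n=N^{1-o(1)}$, $k=N^{o(1)}$ and $\kappa<1$,

$$\mathbb E_Q\tilde L^2\le N^{o(1)}\Big(1+\frac{N^{\kappa+o(1)}}n\Big)^k=N^{o(1)}.\tag{16}$$

**Conclusion.** The Cauchy–Schwarz inequality and (14)–(16) give

$$\Pr(E)\le\Pr(\mathcal G_A^c)+\mathbb E_Q[\tilde L\mathbf 1_E]\le N^{-\Omega(1)}+N^{(\tau-1)/2+o(1)}.$$

Apply Lemma 5.2 and a union bound over the $q=N^{o(1)}$ correcting signs. The probability that the actual run generates a member of $S$ is $o(1)$. This holds on average over the positions, and hence for some fixed choice of them. Together with (12), this proves the theorem. ∎

## 7. Discussion and Extensions

For worst-case accuracy under random label noise, our results give a quantitative answer to the question of the best formulation. In the limiting regime and with polynomially many columns, no change of master problem, solver or pricing rule improves on LP (4), tuned as in Theorem 3.1, by more than a factor approaching $2/(1-\eta)$. Algorithm 4.1 approaches the optimal constant. When also $\gamma=o(\varepsilon_*)$, the optimal error stays at $(1+o(1))\varepsilon_*$ from $\ell^2$ columns up to $N^\tau$ columns. With all columns it falls to $O(\varepsilon_*^2\ln(1/\varepsilon_*))$.

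The lower bounds count columns, and are not running time bounds for learners that read the inputs directly. The upper bounds use $\eta$ and $\gamma$, and the classifier of Algorithm 4.1 combines two ensembles.

Several questions remain open. We have not shown that the factor $2/(1-\eta)$ is necessary for LP (4), or decided whether a single weighted vote can attain the optimal constant. For fixed $\eta$ and fixed $\gamma\le1/3$, Theorems 3.1 and 5.1(i) determine the order of the error but not its constant. Finally, when $\gamma$ is not $o(\varepsilon_*)$, we know only that the constant for budget $N^\tau$ lies between $\sqrt{1-\tau}$ and $1$.
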